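# Risk-Aware Paths and Knapsacks with Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a feasible set of items with independent random costs so that the total cost is unlikely to exceed a threshold. Standard examples are the path most likely to meet a deadline and the knapsack with bounded overflow probability. For general distributions, the known approximation schemes enlarge the threshold. We remove this relaxation. For paths and matroid bases, we find a solution that exceeds the original threshold with probability at most $(1+\epsilon)\mathrm{OPT}+\delta$, in time $N^{\mathrm{poly}(1/\epsilon,\log(1/\delta))}$ on inputs of length $N$. Under the Exponential Time Hypothesis, an exponent of this form is necessary. For the knapsack, we give an approximation scheme that respects the capacity. If a fixed overflow probability must also be respected exactly, we show that the approximability threshold is $1/2$.

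## 1 INTRODUCTION

Many planning problems require a combination of items to be chosen before their costs are known. A traveller commits to a route before seeing the delay on each road, and a network admits connections before seeing their traffic. When only the expected total cost matters, each random cost can be replaced by its mean.

Often the total must instead stay below a threshold, such as a departure time or the capacity of a link. The quantity of interest is then the probability of exceeding the threshold. It depends on the whole distribution of the sum and does not decompose over the items.

Existing approximation schemes for general distributions change the question slightly. They judge their own solution at threshold $(1+\epsilon)D$ and the optimum at threshold $D$. Such a guarantee allows a route that is always late, even when another route is always on time. It has remained open whether an approximation scheme exists at the threshold $D$ itself, except for special families of distributions.

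We answer this question with an idea that Shaarad and Dukkipati (2021) used for risk-aware combinatorial bandits. They move the distribution function of each arm vertically to obtain a stochastically dominant distribution, and use the fact that dominance and vertical error bounds survive convolution. Their purpose is to handle sampling error, and for computation they round values to a grid. A vertical error, however, never moves a threshold. We therefore use vertical comparisons for the computation itself.

We obtain approximation schemes with exact thresholds for (i) paths and spanning trees, and (ii) knapsacks, for arbitrary explicitly given distributions. We also prove lower bounds for both cases.

## 2 RELATED WORK

The probability of on-time arrival was proposed as a routing criterion by Frank (1969). Nikolova et al. (2006) gave an exact quasi-polynomial algorithm for Gaussian edge lengths, when the deadline is at least the smallest mean, along with results for several other parametric families.

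The knapsack with overflow probability $p$ was studied by Kleinberg et al. (2000). For scaled Bernoulli sizes, they gave an $O(\log(1/p))$-approximation and showed that computing the overflow probability is #P-hard. Goel and Indyk (1999) treated Poisson, exponential and Bernoulli sizes, and Goyal and Ravi (2010) treated Gaussian sizes.

For general distributions, Bhalgat et al. (2011) gave a knapsack scheme that relaxes both the capacity and the probability. Li and Deshpande (2011) and Li and Yuan (2013) obtained schemes for paths, spanning trees and other problems. These enlarge the threshold and lose an additive $\epsilon$ in probability. Our algorithms follow their pattern of enumerating a few important items and running a dynamic program on additive summaries of the rest.

The closest work is that of De (2018), who keeps the knapsack capacity exact while relaxing the probability. His schemes cover Bernoulli sizes, sizes with a common support of constant cardinality, and sizes of bounded kurtosis. Like Daskalakis et al. (2014), he uses anti-concentration to handle a sharp threshold, as we do.

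Stochastically dominant distributions were used in combinatorial bandits by Chen et al. (2016), and were applied to tail risk of sums by Shaarad and Dukkipati (2021). Splitting a sum into a nearly Gaussian part and a few jumps goes back to Kolmogorov and Le Cam (see Arak and Zaitsev, 1988). Our grouping of jumps by rank resembles the grouping of Karmarkar and Karp (1982) for bin packing.

We know of no earlier approximation scheme for these problems that keeps the threshold exact for general distributions.

## 3 PROBLEM FORMULATION

There are $K$ items, which we call arms, with independent nonnegative costs $X_1,\dots,X_K$. Each distribution is a finite list of rational values and probabilities, written in binary. Let $N$ be the total input length. A family $\mathcal A\subseteq 2^{[K]}$ specifies the feasible sets, which we call super arms. For a threshold $D\ge0$, define
$$X_a=\sum_{i\in a}X_i,\qquad \mathrm{risk}(a)=\mathbb P(X_a>D).$$

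In the *minimum-risk problem*, we seek $a\in\mathcal A$ of smallest risk. Here $\mathcal A$ consists either of the paths between two given vertices of a directed or undirected graph, or of the bases of a matroid given by an independence oracle.

In the *knapsack problem*, arm $i$ also has a value $v_i\ge0$. We seek a set of largest total value subject to $\mathrm{risk}(a)\le p$, where $0<p\le1/2$. In both problems, $\mathrm{OPT}$ denotes the optimum.

For numbers, vectors or measures $f_i$, we write $f_a=\sum_{i\in a}f_i$. We also allow $a$ to be a multiset, in which case repeated arms contribute independent copies to $X_a$. Approximate stochastic dominance is denoted by
$$X\preceq_{\epsilon,\delta}Y\quad\Longleftrightarrow\quad \mathbb P(X>t)\le(1+\epsilon)\,\mathbb P(Y>t)+\delta\ \text{ for all }t\in\mathbb R.$$
Conditioning shows that this relation is preserved when an independent variable is added to both sides.

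Throughout, $\epsilon,\delta\in(0,1]$ and $R=\lceil\kappa(1/\epsilon+\log(1/\delta))\rceil$, where $\kappa$ is a sufficiently large absolute constant.

## 4 ALGORITHMS

A first attempt would approximate the distribution function of every arm vertically and convolve the results. Since the errors add, each arm would need accuracy of order $1/K$. This is enough to evaluate one super arm, but it can leave exponentially many different super arms to compare. We instead approximate a tail function pooled over the arms, so that the error is paid only once.

### 4.1 Additive summaries

Fix a scale $\tau$, and say that an arm *jumps* when its cost is farther than $\tau$ from its median. For a given super arm, we choose $\tau$ so that the expected number of jumps is $R^{O(1)}$. The remaining fluctuations are summarized by their mean and variance, as for Gaussian arms. The jumps are summarized by their pooled tail at a few cut points, and compared by stochastic dominance.

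The scale and cut points depend on the unknown optimum, but all choices can be enumerated. Each choice gives a *template* $(c,z)$, which assigns to arm $i$ a center $c_i\in\mathbb Q$ and a vector $z_i\in\mathbb Q_{\ge0}^d$.

**Theorem 1.** *In deterministic time $N^{R^{O(1)}}$ one can list templates of dimension $d\le R^{O(1)}$ with the following property. For every $a\subseteq[K]$, some listed template has $\|z_a\|_\infty\le R^{O(1)}$ and satisfies, for every multiset $a'$,*
$$\|z_{a'}-z_a\|_\infty\le1\quad\Longrightarrow\quad X_{a'}-c_{a'}\ \preceq_{\epsilon,\delta}\ X_a-c_a.$$
*In particular, if also $c_{a'}\le c_a$, then $X_{a'}\preceq_{\epsilon,\delta}X_a$.*

### 4.2 Paths and spanning trees

The vector $z$ tolerates rounding. The center $c$ does not, because an arbitrarily small shift can carry a cost across the threshold. Since $c$ is a single linear function, we can minimize it exactly for each rounded value of $z$.

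> **Algorithm 1**
>
> 1. List the templates of Theorem 1 with accuracy $(\epsilon/3,\delta)$.
> 2. For each template and each rounded value of $z$, minimize $c$ subject to that value, as in Appendix B. Record the resulting super arm.
> 3. Estimate the risk of each recorded super arm from above, within a factor $1+\epsilon/3$.
> 4. Return the one with the smallest estimate.

**Theorem 2.** *For paths and for matroid bases, Algorithm 1 runs in deterministic time $N^{R^{O(1)}}$ and returns $\hat a\in\mathcal A$ with*
$$\mathrm{risk}(\hat a)\le(1+\epsilon)\mathrm{OPT}+\delta.$$

Taking $\delta=\epsilon$ gives a polynomial-time additive approximation scheme for the probability of on-time arrival. If $\mathrm{OPT}\ge1/\mathrm{poly}(N)$, we also get a $(1+\epsilon)$-approximation of the probability of being late, in quasi-polynomial time.

### 4.3 Knapsack

For the knapsack, step 2 also tracks the rounded total value. To respect $p$ exactly, we need a good solution whose risk is slightly below $p$. Discarding a random fraction of the arms provides one when no arm is very valuable. The very valuable arms are few, so they can be enumerated separately.

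**Theorem 3.** *In deterministic time $N^{\mathrm{poly}(1/\epsilon,\log(1/p))}$ one can find*

*(a) a set of value at least $(1-\epsilon)\mathrm{OPT}$ and risk at most $(1+\epsilon)p$, and*

*(b) a set of value at least $(1/2-\epsilon)\mathrm{OPT}$ and risk at most $p$.*

*(c) For every fixed rational $p\in(0,1/2]$ and every $\epsilon>0$, it is NP-hard to find a set of value at least $(1/2+\epsilon)\mathrm{OPT}$ and risk at most $p$.*

### 4.4 Running time

Both accuracy parameters appear in the exponent in Theorem 2. The next theorem shows that each must do so.

**Theorem 4.** *Assume the Exponential Time Hypothesis, and let $f$ be any computable function. For paths, and for spanning trees, no algorithm guarantees*

*(a) risk at most $\mathrm{OPT}+\epsilon$ in time $f(\epsilon)N^{o(\epsilon^{-1/4})}$, or*

*(b) risk at most $2\,\mathrm{OPT}+\delta$ in time $f(\delta)N^{O(\log^{\gamma}(1/\delta))}$ for a constant $\gamma<1/2$.*

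## 5 DISCUSSION

The delicate step is to obtain relative error for the jumps. A rare jump of one arm cannot occur twice. A perturbation that is small compared with the pooled tail may allow a second such jump, and so increase the risk by an unbounded factor. We therefore measure errors against a *trimmed* tail, which omits the largest contributions. Enough unused arms then remain to imitate every extra jump.

Theorem 2 also applies when the distributions are known only through samples. As in Shaarad and Dukkipati (2021), a uniform error of $\delta/K$ in each distribution function changes every risk by at most $\delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples achieve this with high probability.

Our exponents are large, and we have not tried to match the powers in Theorem 4. Perfect matchings are not covered, because we do not know how to carry out step 2 for them.

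## 6 CONCLUSION

We showed that the tail of a sum of independent costs can be controlled, at all thresholds at once, by one linear function and a few additive summaries. This removes the enlarged deadline from reliable routing and the enlarged capacity from the stochastic knapsack. It also determines how well that knapsack can be approximated when nothing is relaxed.

## A Proof of Theorem 1

Set
$$H=R^6,\qquad C=R^{17},\qquad k=30C,\qquad\theta=\frac1{kR}.$$
Write $X\precsim Y$ for $X\preceq_{O(1/R),\,O(2^{-R})}Y$, with absolute implied constants. This relation can be chained a bounded number of times. It implies $X\preceq_{\epsilon,\delta}Y$ when $\kappa$ is large enough.

### A.1 Templates

Let $m_i$ be a median of $X_i$ that belongs to its support. For a scale $\tau>0$, put
$$w_i=\mathbb E\min\{(X_i-m_i)^2/\tau^2,\,1\},\qquad q_i=\mathbb P(|X_i-m_i|>\tau)<1.$$
Let $c_i$ and $\sigma_i^2$ be the mean and variance of $X_i$ given that it does not jump. Then
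$$q_i\le w_i,\qquad \sigma_i^2/\tau^2\le\frac{w_i-q_i}{1-q_i}\le w_i.$$
In distribution,
$$X_i-c_i=(1-B_i)\xi_i+B_iV_i,\tag{1}$$
where $B_i,\xi_i,V_i$ are independent and $B_i$ is Bernoulli$(q_i)$. The variables $\xi_i$ and $V_i$ have the laws of $X_i-c_i$ given no jump and given a jump, respectively. Thus $\xi_i$ is centered, has variance $\sigma_i^2$, and satisfies $|\xi_i|\le2\tau$.

Define a measure and its tail by
$$\rho_i=\frac{q_i}{1-q_i}\,\mathrm{Law}(V_i),\qquad r_i(x)=\rho_i([x,\infty)),$$
with $\rho_i=0$ if $q_i=0$. Let $\mathcal X$ be the union of the supports of $\rho_1,\dots,\rho_K$. It has at most $N$ points.

The allowed scales are the powers of two from $\tau_{\min}$ to $\tau_{\max}$. Here $\tau_{\min}$ is below every nonzero value of every $|X_i-m_i|$, and $w_{[K]}\le1$ at $\tau_{\max}$. A range of $O(N)$ scales suffices.

Define levels $t_0=t_1=2^{-R}$ and $t_{j+1}=(1+\theta)t_j$ for $j\ge1$. Let $d_0=O(R/\theta)$ be the least index with $t_{d_0+1}>8C$.

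A template is specified by a scale, a set $g$ of at most $4C/\theta+(d_0+1)(k+k/\theta)$ arms, and cut points $x_j\in\mathcal X$ for some of the indices $0\le j\le d_0$. Its centers are the $c_i$ above. The coordinates of $z_i$ are:

- $2\cdot\mathbb 1\{i=l\}$ for each $l\in g$;
- $2\cdot\mathbb 1\{i\notin g,\ w_i>\theta\}$;
- $\sigma_i^2/\tau^2$, $Rq_i$, and $r_i(x_j)/(\theta t_j)$ for each cut point, all replaced by zero if $i\in g$.

There are $N^{R^{O(1)}}$ templates, and we list them all.

### A.2 The template of a super arm

Given $a$, take the smallest allowed scale with $w_a\le4C$. Halving $\tau$ multiplies $w_a$ by at most four. Hence
$$\text{either } w_a>C,\quad\text{or } \tau=\tau_{\min}\text{ and every }\xi_i\text{ is zero.}\tag{2}$$

Let $a_0=\{i\in a:w_i\le\theta\}$, so that $|a\setminus a_0|\le4C/\theta$. Define the trimmed tail
$$T(x)=\min_{A\subseteq a_0,\ |A|\le k}r_{a_0\setminus A}(x).$$
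It is nonincreasing and at most $8C$. Partition $\mathcal X$ into the cells
$$I_0=\{x:T(x)<t_1\},\qquad I_j=\{x:t_j\le T(x)<t_{j+1}\}\quad(1\le j\le d_0).$$
The cell $I_0$ is an upper segment of $\mathcal X$.

For each nonempty cell, take $x_j=\min I_j$. Let $g$ consist of $a\setminus a_0$ together with, for each cut point, the $k+k/\theta$ arms of $a_0$ with largest $r_i(x_j)$ (all of $a_0$ if it has fewer). Put $b=a\setminus g$ and $g_0=g\cap a_0$, so that $a_0=g_0\cup b$.

The set $b$ omits the $k$ largest contributions at $x_j$, so $r_b(x_j)\le T(x_j)\le2t_j$. It follows that $\|z_a\|_\infty\le2/\theta$.

Now let $\|z_{a'}-z_a\|_\infty\le1$. The indicator coordinates force $a'$ to consist of one copy of $g$ and a multiset $b'$ of arms outside $g$, all with $w_i\le\theta$. The other coordinates give
$$|\sigma^2_{b'}-\sigma^2_b|\le\tau^2,\qquad|q_{b'}-q_b|\le1/R,\qquad r_{b'}(x_j)\le r_b(x_j)+\theta t_j.\tag{3}$$

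Put $a_0'=g_0\cup b'$. In each of $a_0$ and $a_0'$, the expected number of jumps is at most $5C$. Therefore, in each,
$$\mathbb P(\text{more than }k\text{ jumps})\le(5C)^k/k!\le(e/6)^k\le2^{-k}.\tag{4}$$

### A.3 Jumps

Let $J=\sum_{i\in a_0}B_iV_i$ and $J'=\sum_{i\in a_0'}B_iV_i$.

**Lemma 5.** $J'\precsim J$.

*Proof.* We first compare tails. Let $x\in I_j$ with $j\ge1$. Let $A_j\subseteq g_0$ be a set of largest contributions that attains the minimum in $T(x_j)$. Using $A_j$ also as a candidate in the definition of $T(x)$ gives
$$r_b(x_j)-r_b(x)\le r_{a_0\setminus A_j}(x_j)-r_{a_0\setminus A_j}(x)\le T(x_j)-T(x)\le\theta T(x).$$
If $i\in b$, then the arms ranked $k+1,\dots,k+k/\theta$ at $x_j$ each contribute at least $r_i(x_j)$ to $T(x_j)$. Hence
$$r_i(x)\le r_i(x_j)\le\theta T(x_j)/k\le2\theta T(x)/k.$$
Combine these two bounds with (3) and $t_j\le T(x)$. For every $A\subseteq a_0$ with $|A|\le k$, we get
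$$r_{b'}(x)\le r_b(x)+2\theta T(x)\le r_{b\setminus A}(x)+4\theta T(x)\le r_{b\setminus A}(x)+4\theta\,r_{a_0\setminus A}(x).$$

Let $\rho'$ be the restriction of $\rho_{b'}$ to $\mathcal X\setminus I_0$. Its tail vanishes on $I_0$ and obeys the last bound elsewhere on $\mathcal X$. Set $\omega_i=1+4\theta$ for $i\in b$ and $\omega_i=4\theta$ for $i\in g_0$. Then every nonnegative nondecreasing $f$ satisfies
$$\int f\,d\rho'\le\sum_{i\in a_0\setminus A}\omega_i\int f\,d\rho_i\qquad(|A|\le k).\tag{5}$$

Next we carry this comparison through the convolution. Fix $t$. Let $\Phi(A,n)$ be the mass of $(t,\infty)$ under the convolution of the measures $\rho_i$, $i\in A$, with $n$ copies of $\rho'$. An empty convolution is the unit mass at zero. Applying (5) to one copy of $\rho'$ gives
$$\Phi(A,n)\le\sum_{i\in a_0\setminus A}\omega_i\,\Phi(A\cup\{i\},n-1).$$
For $|A|+n\le k$, iteration yields
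$$\frac{\Phi(A,n)}{n!}\le\sum_{\substack{A'\subseteq a_0\setminus A\\|A'|=n}}\Phi(A\cup A',0)\prod_{i\in A'}\omega_i.\tag{6}$$

Put $Z=\prod_{i\in a_0}(1-q_i)$ and $Z'=\prod_{i\in a_0'}(1-q_i)$. Summing over the set of arms that jump gives
$$\mathbb P(J>t)=Z\sum_{U\subseteq a_0}\Phi(U,0).$$

For $J'$, exclude the event that more than $k$ arms jump, or that an arm of $b'$ jumps with $V_i\in I_0$. By (3) and (4), its probability is at most $2^{-k}+2t_0\le3\cdot2^{-R}$. Summed over the $n$-element subsets of $b'$, the convolutions of the restricted jump measures are at most $(\rho')^{*n}/n!$. Using (6), we obtain
$$
\begin{aligned}
\mathbb P(J'>t)-3\cdot2^{-R}
&\le Z'\sum_{A\subseteq g_0}\ \sum_{0\le n\le k-|A|}\frac{\Phi(A,n)}{n!}\\
&\le Z'\sum_{\substack{U\subseteq a_0\\|U|\le k}}\Phi(U,0)\sum_{A\subseteq U\cap g_0}\ \prod_{i\in U\setminus A}\omega_i.
\end{aligned}
$$
The innermost sum equals $(1+4\theta)^{|U|}\le e^{4/R}$.

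Finally, $e^{-q-q^2}\le1-q\le e^{-q}$ for $q\le1/2$. With (3), this gives $Z'/Z\le e^{1/R+4C\theta}\le e^{2/R}$. Thus $\mathbb P(J'>t)\le e^{6/R}\,\mathbb P(J>t)+3\cdot2^{-R}$. ∎

### A.4 Small fluctuations

We use Lindeberg's replacement method with a test function that gives relative errors. Let $\psi(x)=1/(1+e^{-x})$ and $\psi_\nu(x)=\mathbb E\,\psi(x+\sqrt\nu\,G)$, where $G$ is standard normal.

**Lemma 6.** *Let $Y_i$ be independent and centered, with $|Y_i|\le\beta\le1$ and total variance $\nu$. For all $x$ and all $\nu_0\ge0$,*
$$\Big|\ln\mathbb E\,\psi\Big(x+\sum_iY_i\Big)-\ln\psi_{\nu_0}(x)\Big|\le9\beta\nu+\tfrac12|\nu-\nu_0|.$$

*Proof.* From $\psi'=\psi(1-\psi)$ we get $|\psi'|,|\psi''|,|\psi'''|\le\psi$. In particular, $\psi(x+y)/\psi(x)$ lies between $e^{-|y|}$ and $e^{|y|}$. For a centered $Y$ of variance $s^2$, Taylor's theorem gives
$$\big|\mathbb E\psi(x+Y)-\psi(x)-\tfrac12s^2\psi''(x)\big|\le\tfrac16\,\psi(x)\,\mathbb E\big[|Y|^3e^{|Y|}\big].$$

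Take $s^2=\mathrm{Var}\,Y_i$. The last expectation is at most $e\beta s^2$ for $Y=Y_i$. By Cauchy–Schwarz it is at most $15\beta s^2$ for $Y=sG$. So $\mathbb E\psi(x+Y_i)$ and $\mathbb E\psi(x+sG)$ differ by at most $3\beta s^2\psi(x)$. By Jensen's inequality, both are at least $\psi(x)/e$. Their ratio therefore lies within $e^{\pm9\beta s^2}$.

This holds for every $x$, so we may replace the summands by Gaussians one at a time. The total factor is within $e^{\pm9\beta\nu}$. To pass from $\nu$ to $\nu_0$, use $|\partial_\nu\psi_\nu|=|\psi_\nu''|/2\le\psi_\nu/2$. ∎

### A.5 Insensitivity to shifts

The next lemma is a relative-error form of the coin argument of Erdős (1945), as extended to general summands by Kolmogorov and Rogozin. We use the following inequality of Esseen (1968). There is an absolute constant $\kappa_0$ such that independent variables $Y_i$, with independent copies $Y_i'$, satisfy
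$$\sup_x\mathbb P\Big(x\le\sum_iY_i\le x+\tau\Big)\le\kappa_0\Big(\sum_i\mathbb E\min\{(Y_i-Y_i')^2/\tau^2,1\}\Big)^{-1/2}.$$

**Lemma 7.** *If $w_a>C$, then $X_a+2HR\tau\precsim X_a$.*

*Proof.* Since $m_i$ is a median, $\mathbb P(|X_i-X_i'|>x)\ge\frac12\mathbb P(|X_i-m_i|>x)$. Arm $i$ therefore contributes at least $w_i/2$ to Esseen's sum.

As $w_i\le1$, the set $a$ contains $n=\lfloor C/(9\kappa_0^2+1)\rfloor$ disjoint blocks, each of $w$-weight at least $9\kappa_0^2$. The total cost of a block lies in any closed interval of length $\tau$ with probability less than $1/2$. Its quantile function $F^{-1}$ thus satisfies
$$F^{-1}(u+1/2)-F^{-1}(u)>\tau\qquad(0<u<1/2).$$
Generate each block cost from a uniform $u\in(0,1/2)$ and a fair coin, using $F^{-1}(u+1/2)$ for heads and $F^{-1}(u)$ for tails. Changing any coin to heads raises $X_a$ by more than $\tau$.

Let $s=2HR$. Adding $s$ random heads to a uniform set of $h$ heads gives a uniform set of $h+s$ heads. Hence, for $h+s\le n$,
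$$\mathbb P(X_a+s\tau>t\mid h\text{ heads})\le\mathbb P(X_a>t\mid h+s\text{ heads}).$$

Put $y=\sqrt{nR}$. Since $n=\Theta(R^{17})$ and $s=2R^7$, we have $s\le y\le n/8$ for large $R$. By Hoeffding's inequality, $h>n/2+y$ has probability at most $e^{-2R}$. For every other $h$,
$$\frac{\binom nh}{\binom n{h+s}}\le\Big(\frac{n/2+2y}{n/2-2y}\Big)^s\le e^{16sy/n}=e^{O(1/R)}.$$
Summing over $h$ proves the lemma. ∎

### A.6 Combining the estimates

Let $S=X_a-c_a$ and $S'=X_{a'}-c_{a'}$. Both contain the independent summand $W=\sum_{i\in a\setminus a_0}(X_i-c_i)$. If every $\xi_i$ is zero, then $S=W+J$ and $S'=W+J'$, and Lemma 5 finishes the proof. By (2), we may now assume $w_a>C$.

Let $\Lambda$ be an independent variable with distribution function $\psi$, so that $\mathbb P(x+\Lambda>0)=\psi(x)$. Put $\nu_0=\sigma^2_{a_0}/(H\tau)^2$.

In either $a_0$ or $a_0'$, condition on $W$ and on the variables $B_i,V_i$ of (1), and suppose that at most $k$ arms jump. The variables $\xi_i/(H\tau)$ of the other arms are bounded by $2/H$. By (3), their total variance $\nu$ satisfies
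$$\nu\le5C/H^2,\qquad|\nu-\nu_0|\le(k\theta+1)/H^2.$$
The error in Lemma 6 is then at most $90C/H^3+1/H^2=O(1/R)$. Together with (4), this gives the first and last steps below, and Lemma 5 gives the middle one:
$$
\begin{aligned}
S'+H\tau\Lambda&\precsim W+J'+H\tau(\Lambda+\sqrt{\nu_0}\,G)\\
&\precsim W+J+H\tau(\Lambda+\sqrt{\nu_0}\,G)\precsim S+H\tau\Lambda.
\end{aligned}
$$
Since $\mathbb P(|\Lambda|>R)\le2e^{-R}$, we conclude that
$$S'\precsim S'+H\tau(\Lambda+R)\precsim S+H\tau(\Lambda+R)\precsim S+2HR\tau\precsim S,$$
where the last step is Lemma 7. ∎

## B Proof of Theorem 2

### B.1 Evaluating a super arm

The risk of a given set can be estimated from above within a factor $1+\epsilon$ in time polynomial in $N$ and $1/\epsilon$. This is known (Li and Shi, 2014), and we include the short argument.

Let $\eta=\epsilon/(2K)$ and convolve the arms one at a time. After each step, round every positive value of the tail function up to a power of $(1+\eta)^{-1}$. The result is again a tail function, and its atoms are among the previous ones. Positive tail values are at least $2^{-O(N)}$, so only $O(N/\eta)$ atoms remain. Each rounding multiplies tails by a factor in $[1,1+\eta]$, and such bounds survive convolution. The total factor is at most $(1+\eta)^K\le1+\epsilon$.

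Since $(1+\epsilon/3)^2\le1+\epsilon$, it remains to show that for every $a\in\mathcal A$, step 2 records some $a'\in\mathcal A$ with $X_{a'}\preceq_{\epsilon/3,\delta}X_a$. The additive error is then at most $2\delta$, and we rescale $\delta$. Below, we consider the template that Theorem 1 provides for $a$.

### B.2 Paths

Put $\hat z_i=\lfloor Kz_i\rfloor$ coordinatewise. If two multisets of at most $K$ arms have the same sum of $\hat z$, their sums of $z$ differ by at most one in each coordinate.

Run a dynamic program over walks from the source. Its state consists of the last vertex, the number of edges (at most $K$), and the sum of $\hat z$ (at most $KR^{O(1)}$ in each coordinate). For each state, keep a walk of smallest total $c$. There are $N^{R^{O(1)}}$ states.

The walk $a''$ stored in the state of $a$ has $c_{a''}\le c_a$, so Theorem 1 applies to its multiset of edges. Delete cycles to obtain a path $a'$, and record it. Costs are nonnegative, so $X_{a'}$ is stochastically at most $X_{a''}$.

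### B.3 Matroid bases

We use the rounding argument of Grandoni et al. (2014). Call an arm large if $\|z_i\|_\infty>1/(4d)$. The set $a$ has at most $4d^2\|z_a\|_\infty=R^{O(1)}$ large arms. Enumerate this subset, and also a grid box of side $1/2$ containing $z_a$.

Minimize $\sum_ic_iy_i$ over the base polytope, subject to two conditions: the coordinates of all large arms are fixed to 0 or 1 as enumerated, and $\sum_iy_iz_i$ lies in the box. The ellipsoid method finds an optimal vertex $y$, whose cost is at most $c_a$.

The smallest face of the base polytope containing $y$ has dimension at most $d$. Otherwise $y$ could move both ways within that face without changing $\sum_iy_iz_i$. Each edge of the base polytope exchanges two elements, so at most $2d$ coordinates vary on the face. Hence $y$ has at most $2d$ fractional coordinates.

Use the greedy algorithm to find a cheapest base $a'$ that agrees with the integral coordinates of $y$. Since $y$ is a convex combination of such bases, $c_{a'}\le c_a$. Also
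$$\|z_{a'}-z_a\|_\infty\le\frac{2d}{4d}+\frac12=1,$$
so Theorem 1 applies. ∎

## C Proof of Theorem 3

### C.1 Exact capacity

Discard arms that are infeasible alone, so that the largest value $v_{\max}$ is at most $\mathrm{OPT}$. We may assume $v_{\max}>0$. Round values down to multiples of $\epsilon v_{\max}/K$.

Let $\epsilon_1=\epsilon/20$, and list the templates for accuracy $(\epsilon_1,\epsilon_1p)$. For each template, scan the arms in order. Keep a subset of smallest total $c$ for each rounded value and each sum of $\hat z$ in the range of B.2. Estimate the risks of the final subsets from above within a factor $1+\epsilon_1$.

Suppose that $\mathrm{risk}(a)\le\lambda p$ with $\lambda\le1$. By Theorem 1, some stored set has value at least $v_a-\epsilon\,\mathrm{OPT}$ and estimated risk at most
$$(1+\epsilon_1)\big((1+\epsilon_1)\lambda+\epsilon_1\big)p\le(\lambda+\epsilon/4)\,p.\tag{7}$$
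For part (a), return the most valuable stored set whose estimate is at most $(1+\epsilon)p$, and apply (7) to the optimum with $\lambda=1$.

### C.2 Exact capacity and probability

Split an optimal set into $a_1$, its arms of value above $\epsilon^2\mathrm{OPT}/5$, and the remainder $a_2$. Both parts are feasible, and $|a_1|\le5/\epsilon^2$. Enumerating all sets of at most this size and computing their risks exactly gives a feasible set of value at least $v_{a_1}$.

Retain each arm of $a_2$ independently with probability $u$. Let $F$ indicate that the retained costs exceed $D$, and let $F_i\le F$ be the same indicator with arm $i$ removed. Put $f(u)=\mathbb EF$, so that $f(u)\le p\le1/2$. Differentiation and the Efron–Stein inequality give
$$uf'(u)=\sum_i\mathbb E(F-F_i)=\sum_i\mathbb E(F-F_i)^2\ge\mathrm{Var}\,F\ge f(u)/2.$$
Thus $f(u)/\sqrt u$ is nondecreasing, and $f(1-\epsilon)\le(1-\epsilon/2)p$.

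Take $u=1-\epsilon$. By Markov's inequality, the retained set has risk at most $(1-\epsilon/4)p$ with probability at least $\epsilon/4$. The discarded value has mean at most $\epsilon\,\mathrm{OPT}$ and variance at most $\epsilon^3\mathrm{OPT}^2/5$. By Chebyshev's inequality, it exceeds $2\epsilon\,\mathrm{OPT}$ with probability at most $\epsilon/5$.

Some subset of $a_2$ therefore meets both requirements. By (7), a stored set has estimate at most $p$ and value at least $v_{a_2}-3\epsilon\,\mathrm{OPT}$. The better of our two feasible sets has value at least $(1-3\epsilon)\mathrm{OPT}/2$. Rescaling $\epsilon$ proves part (b).

### C.3 Hardness

We use the following theorem of Dinur et al. (2005). For every $\gamma>0$ there is a constant $r\ge3$ for which it is NP-hard to distinguish two kinds of $r$-uniform hypergraphs with vertex weights summing to one: those with an independent set of weight at least $1-\gamma$, and those whose independent sets all have weight at most $\gamma$.

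Number the hyperedges $e=1,\dots,m$, and number the vertices within each hyperedge $j=0,\dots,r-1$. With $M=rm+1$, give the $j$th vertex of $e$ the label
$$\lambda_{e,j}=M^{2r}+M^{r+j}+eM^j+(m-e)M^{(j+1)\bmod r}.$$
The sum $Q=\sum_j\lambda_{e,j}$ does not depend on $e$.

Conversely, suppose that a set of labels sums to $Q$. Since $Q<(r+1)M^{2r}$, it has at most $r$ members, so there are no carries in base $M$. Digits $r,\dots,2r-1$ force one label for each $j$. The lower digits then force a common $e$. Thus the set consists of the labels of one hyperedge.

Let $\beta=p\,2^{-rm-1}$, $\Delta=\beta^Q/2$ and $D=Q-1$. Make each vertex an arm whose value is its weight. Its cost equals each of its labels $\lambda$ with probability $\beta^\lambda$, and is zero otherwise. The labels are polynomially bounded, so this instance has polynomial length.

A vertex set containing a hyperedge has risk at least $\beta^Q>\Delta$. An independent set can overflow only with total at least $Q+1$, so its risk is at most $2^{rm}\beta^{Q+1}\le\Delta$.

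Add one more arm of value 1. Its cost is $Q$ with probability $p_0$ and zero otherwise, where $(1-p_0)(1-\Delta)=1-p$. A set containing this arm is feasible exactly when its other arms have risk at most $\Delta$, that is, when they form an independent set. Every set without this arm has value at most 1.

Hence $\mathrm{OPT}\ge2-\gamma$ in the first case and $\mathrm{OPT}\le1+\gamma$ in the second. Taking $\gamma$ small proves part (c). ∎

## D Proof of Theorem 4

Under the Exponential Time Hypothesis, no algorithm decides whether a graph on $[n]$ has an $\ell$-clique in time $f(\ell)n^{o(\ell)}$ (Chen et al., 2006). We reduce this problem to a series of bundles of parallel edges. In such a graph, paths between the two ends and spanning trees are the same objects: both choose one edge from each bundle.

For each $s\in[\ell]$, one bundle chooses a vertex $x_s$. For each $s<s'$, one bundle chooses an ordered pair $(y_{ss'},y_{s's})$ of adjacent vertices. A clique exists exactly when some choice passes all of the $m=2\ell(\ell-1)$ tests
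$$x_s-y_{ss'}\le0,\qquad y_{ss'}-x_s\le0\qquad(s\ne s').$$
Write test $j\in[m]$ as $\alpha_j^++\alpha_j^-\le0$. Its two terms are integers in $[-n,n]$, determined by two different bundles.

Let $u=3m+1$ and $D=8nu$. For each term $\alpha_j^\pm$ that an edge determines, its cost equals $4n(u\pm j)+\alpha_j^\pm$ with probability $\pi_j^\pm$, in which case we call that term *active*. Its cost is zero otherwise. The probabilities chosen below sum to at most $1/2$ over all terms. The law of the set of active terms is the same for every path.

With at most one active term, the total is below $D$. With at least three, it is at least $4n(2u+1)-3n>D$. With exactly two, the outcome does not depend on the path unless they are $\alpha_j^+$ and $\alpha_j^-$ for the same $j$. In that case, the total exceeds $D$ exactly when test $j$ fails. Therefore
$$\mathrm{risk}(a)=p_0+\sum_{j\text{ failed by }a}p_j,\qquad p_j\ge\tfrac12\pi_j^+\pi_j^-,$$
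where $p_0,p_1,\dots,p_m$ do not depend on $a$.

For part (a), take $\pi_j^\pm=1/(4m)$ and $\epsilon=1/(64m^2)$. If a clique exists, every path of risk at most $\mathrm{OPT}+\epsilon$ passes all tests. Since $\epsilon^{-1/4}=\Theta(\ell)$, the claim follows.

For part (b), take $\beta=1/(16(2m)^3)$, $\pi_j^\pm=\beta^{u\pm j}$ and $\delta=\beta^{2u}/4$. Every outcome counted in $p_0$ has an active pair or triple whose exponents sum to at least $2u+1$. A union bound gives
$$p_0\le(2m)^3\beta^{2u+1}=\beta^{2u}/16.$$
If a clique exists, then $2\,\mathrm{OPT}+\delta\le3\beta^{2u}/8$, whereas any failed test contributes at least $\beta^{2u}/2$. So the returned path again passes all tests. Finally, $\log(1/\delta)=O(\ell^2\log\ell)$, and hence $\log^\gamma(1/\delta)=o(\ell)$ for $\gamma<1/2$. ∎
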